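\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\LPQ}{\ensuremath{\mathrm{LPQ}^{\supset,\mathsf{F}}}}
\newcommand{\FOCL}{\ensuremath{\mathrm{FOCL}}}
\newcommand{\False}{\mathsf{F}}
\newcommand{\vt}{\mathsf{t}}
\newcommand{\vf}{\mathsf{f}}
\newcommand{\vb}{\mathsf{b}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\ar}{\mathrm{ar}}
\newcommand{\Sym}{\mathrm{Sym}}

\title{Sharp Signature Bounds for Embedding a Paraconsistent Logic into
Classical Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Signature Bounds for Embedding a Paraconsistent Logic}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
The subject of this paper is the embedding of the paraconsistent
first-order logic \LPQ\ into classical logic by translations that preserve
and reflect provability and respect equality, falsity, the binary
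connectives, and the quantifiers.
Middelburg's embedding doubles the predicate symbols and adds a binary one.
We ask which other classical signatures will do.
For finite signatures $\Sigma$ and $\Sigma'$ with the same function symbols
and without proposition symbols, it is shown that $\LPQ(\Sigma)$ embeds
into classical logic over $\Sigma'$ if and only if
$n + p_\Sigma(n)\log_2 3 \le p_{\Sigma'}(n)$ for all $n \ge 1$, where
$p_\Sigma(n)$ is the sum of $n^{\ar(P)}$ over the predicate symbols $P$ of
$\Sigma$.
For all pairs of finite signatures outside an exceptional family, in which
all predicate symbols have arity at most one, an embedding exists if and
only if on each finite domain the classical structures can be mapped
equivariantly onto the three-valued ones, and this is decidable.
For finite signatures without function symbols, it is also determined when
an embedding exists that introduces no quantifiers.

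\medskip\noindent
\textbf{Mathematics Subject Classification:}
Primary 03B53; Secondary 03B10, 03B50, 03C13, 03F25
\end{abstract}

\section{Introduction}
\label{sect-intro}

Premises that contradict each other classically entail everything.
Logics in which this does not always happen are called paraconsistent.

One of the best known is Priest's Logic of Paradox, with its first-order
version LPQ~\cite{Pri79}.
Adding a falsity constant and an implication that obeys the deduction
theorem gives the logic \LPQ, a notational variant of CLuNs~\cite{BC04}.
In~\cite{Mid20}, Middelburg proved that \LPQ\ over a signature $\Sigma$
embeds into classical logic over a signature that has two copies of each
predicate symbol of $\Sigma$ and a further binary predicate symbol for
negated equations.
Negated atoms are likewise handled by fresh symbols in the earlier
propositional embedding of~\cite{BCK99} and in the embeddings of related
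first-order logics in~\cite{Kam22}.

These results each supply one classical signature that suffices.
In this paper, the embedding theorem of~\cite{Mid20} is strengthened to
necessary and sufficient conditions on the classical signature.
An embedding is here any translation that preserves and reflects
provability and that, like the one in~\cite{Mid20}, respects equality,
falsity, the binary connectives, and the quantifiers.
It may treat negation and the non-logical symbols in any way.

The answer is simplest for finite signatures $\Sigma$ and $\Sigma'$ that
have the same function symbols and no proposition symbols.
Then \LPQ\ over $\Sigma$ embeds into classical logic over $\Sigma'$ iff
\[
n + (\log_2 3)\sum_{P \in \Sigma} n^{\ar(P)} \;\le\;
\sum_{P \in \Sigma'} n^{\ar(P)}
\qquad \text{for all } n \ge 1,
\]
where $P$ ranges over predicate symbols (Theorem~\ref{thm-count}).
The inequality says that, on each finite domain, there are at least as many
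classical structures as three-valued ones.
The main work is to show that this count is the only obstruction, although
one translation must serve all domains, finite and infinite, and may have
to store symbols of one arity in symbols of another.

This result is derived from a criterion that allows different function
symbols as well as proposition symbols (Theorem~\ref{thm-main}).
The criterion is exact and decidable, and it applies to all pairs of finite
signatures outside an exceptional family in which all predicate symbols
have arity at most one.
Two consequences illustrate the gain over~\cite{Mid20}.
For a finite signature with $s$ predicate symbols, the least possible
number of classical predicate symbols is $1 + \lceil s\log_2 3\rceil$, as
against $2s+1$.
If a finite signature has $s \ge 1$ predicate symbols of arity $r \ge 2$
and otherwise only symbols of lower arity, then
$\lceil s\log_2 3\rceil$ predicate symbols of arity $r$, together with
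symbols of arity zero, suffice.
In that case, all other symbols, function symbols included, are absorbed by
the rounding error and the symbols of arity zero.

The paper is organized in the following way.
First, \LPQ\ is recalled and embeddings are defined
(Section~\ref{sect-logic}).
Next, embeddings are related to maps between structures
(Section~\ref{sect-maps}).
After that, three codings for large domains are constructed
(Section~\ref{sect-coding}) and the general criterion is proved
(Section~\ref{sect-embedding}).
Then, numerical criteria are derived, including one for embeddings that
introduce no quantifiers (Section~\ref{sect-numerical}).
Finally, related work and the limits of the results are discussed
(Section~\ref{sect-concl}).

\section{The Logic \LPQ\ and its Embeddings}
\label{sect-logic}

This section recalls what is needed about \LPQ\ and makes the notion of an
embedding precise.
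Throughout, $[n] = \{1,\ldots,n\}$ and $\lambda = \log_2 3$.

\subsection{Language and interpretation}

A \emph{signature} $\Sigma$ is a countable set of function and predicate
symbols, each with an arity.
Those of arity $0$ are called \emph{constants} and \emph{proposition
symbols}, respectively.
Formulas are built from the atomic formulas $P(t_1,\ldots,t_k)$ and
$t_1 = t_2$ by means of $\False$, $\neg$, $\wedge$, $\vee$, $\supset$,
$\forall$, and $\exists$.
Classical logic with this language is denoted by $\FOCL(\Sigma)$.

A \emph{structure of $\LPQ(\Sigma)$} has a non-empty domain $U$.
It interprets function symbols as usual and each $k$-ary predicate symbol
by a map $U^k \to \{\vt,\vf,\vb\}$.
An equation between distinct elements has the value $\vf$.
For each $u \in U$, the structure specifies whether $u = u$ has the value
$\vt$ or $\vb$.
With the order $\vf < \vb < \vt$, the symbols $\wedge$ and $\forall$ are
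interpreted by minimum, and $\vee$ and $\exists$ by maximum.
Negation exchanges $\vt$ and $\vf$ and fixes $\vb$, and $\False$ has the
value $\vf$.
The value of $A_1 \supset A_2$ is $\vt$ if $A_1$ has the value $\vf$, and
is the value of $A_2$ otherwise.

A formula \emph{holds} in a structure under an assignment if its value is
$\vt$ or $\vb$.
We write $\Gamma \models A$ if $A$ holds whenever all members of $\Gamma$
hold, and we write $\models_{\mathrm{cl}}$ for the corresponding classical
relation.
By~\cite[Theorem~1]{Mid20}, for finite $\Gamma$, the sequent
$\Gamma \vdash A$ is provable in the natural deduction system of
$\LPQ(\Sigma)$ iff $\Gamma \models A$.
So we may work semantically.

The following facts are immediate from the definitions.
\begin{description}
\item[(H1)]
For equations and for $\False$, $\wedge$, $\vee$, $\supset$, $\forall$, and
$\exists$, holding obeys the classical truth conditions.
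\item[(H2)]
$\neg\False$ always holds.
The formulas $\neg\neg A$, $\neg(A_1 \wedge A_2)$, $\neg(A_1 \vee A_2)$,
$\neg(A_1 \supset A_2)$, $\neg\forall x\,A$, and $\neg\exists x\,A$ hold
exactly when $A$, $\neg A_1 \vee \neg A_2$, $\neg A_1 \wedge \neg A_2$,
$A_1 \wedge \neg A_2$, $\exists x\,\neg A$, and $\forall x\,\neg A$,
respectively, hold.
\item[(H3)]
$A$ has the value $\vf$, $\vb$, or $\vt$ exactly when $A \supset \False$,
$A \wedge \neg A$, or $\neg A \supset \False$, respectively, holds.
\end{description}

\subsection{Embeddings}

An \emph{embedding} of $\LPQ(\Sigma)$ into $\FOCL(\Sigma')$ is a map $\tau$
from formulas over $\Sigma$ to formulas over $\Sigma'$ such that:
\begin{description}
\item[(E1)]
for all finite $\Gamma$ and all $A$, we have $\Gamma \models A$ iff
$\tau(\Gamma) \models_{\mathrm{cl}} \tau(A)$;
\item[(E2)]
the formulas $\tau(\False)$, $\tau(x = y)$, $\tau(A_1 \circ A_2)$, and
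$\tau(Qx\,A)$ are classically equivalent to $\False$, $x = y$,
$\tau(A_1) \circ \tau(A_2)$, and $Qx\,\tau(A)$, respectively, for all
variables $x,y$, all $\circ \in \{\wedge,\vee,\supset\}$, and
$Q \in \{\forall,\exists\}$.
\end{description}
An embedding need not be computable.
It is called \emph{efficient} if it is computable in polynomial time and
increases the number of symbol occurrences by at most a constant factor.
It is called \emph{quantifier-free} if it maps each quantifier-free formula
to a quantifier-free formula without new variables.

The translation of~\cite[Theorem~2]{Mid20} is a quantifier-free embedding
in this sense.
Its target is $\Sigma$ extended with a copy of each predicate symbol and
one more binary predicate symbol.

\section{Embeddings and Maps between Structures}
\label{sect-maps}

In this section, one necessary and one sufficient condition for the
existence of an embedding are given.
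The first concerns each finite domain separately.
The second concerns all domains at once.

\subsection{Covers}

Let $\Sigma$ and $\Sigma'$ be finite.
Let $p_\Sigma(n)$ be the sum of $n^{\ar(P)}$ over the predicate symbols $P$
of $\Sigma$, and let $q_\Sigma(n)$ be the corresponding sum over the
function symbols.
The numbers of structures of $\LPQ(\Sigma)$ and of $\FOCL(\Sigma')$ with
domain $[n]$ are, respectively,
\[
N_\Sigma(n) = 2^n\, 3^{p_\Sigma(n)}\, n^{q_\Sigma(n)}
\quad\text{and}\quad
M_{\Sigma'}(n) = 2^{p_{\Sigma'}(n)}\, n^{q_{\Sigma'}(n)}.
\]
The symmetric group $\Sym(n)$ acts on both sets of structures: $\pi\bA$ is
the structure for which $\pi$ is an isomorphism from $\bA$ onto $\pi\bA$.
An \emph{$n$-cover} is a surjection $\Phi$ from the structures of
$\FOCL(\Sigma')$ on $[n]$ onto the structures of $\LPQ(\Sigma)$ on $[n]$
that is \emph{equivariant}, i.e.\ $\Phi(\pi\bB) = \pi\Phi(\bB)$ for all
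$\pi$ and $\bB$.

\begin{proposition}
\label{prop-cover}
Let $\Sigma$ and $\Sigma'$ be finite.
If $\LPQ(\Sigma)$ embeds into $\FOCL(\Sigma')$, then there is an $n$-cover
for every $n \ge 1$.
In particular, $N_\Sigma(n) \le M_{\Sigma'}(n)$ for every $n \ge 1$.
\end{proposition}
\begin{proof}
Let $\tau$ be an embedding.
Fix distinct variables $x_1,\ldots,x_n$ and an assignment $\iota$ in $[n]$
with $\iota(x_i) = i$.
Let $\kappa$ be the formula
\[
\bigwedge_{i<j} (x_i = x_j \supset \False) \;\wedge\;
\forall y \bigvee_i y = x_i .
\]
By (E2), $\tau(\kappa)$ is equivalent to $\kappa$.
For a structure $\bA$ of $\LPQ(\Sigma)$ on $[n]$, let $\delta_{\bA}$ be the
conjunction of $\kappa$, the equations $f(x_{i_1},\ldots,x_{i_k}) = x_j$
that hold in $\bA$ under $\iota$, and the formulas from (H3) that specify
the values in $\bA$ under $\iota$ of all formulas
$P(x_{i_1},\ldots,x_{i_k})$ and $x_i = x_i$.
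Then $\delta_{\bA}$ holds in a structure $\bC$ under $\alpha$ iff
$i \mapsto \alpha(x_i)$ is an isomorphism from $\bA$ onto $\bC$.
For every variable $y$ other than $x_1,\ldots,x_n$, we have
$\delta_{\bA} \models \forall y\,\delta_{\bA}$.
So, by (E1) and (E2), the truth of $\tau(\delta_{\bA})$ does not depend on
the values of such variables.

We have $\kappa \models \bigvee_{\bA} \delta_{\bA}$, and
$\delta_{\bA},\delta_{\bA'} \models \False$ for $\bA \ne \bA'$.
Hence, for each structure $\bB$ of $\FOCL(\Sigma')$ on $[n]$, there is
exactly one $\bA$ such that $\tau(\delta_{\bA})$ is true in $\bB$ under
$\iota$.
Let $\Phi(\bB)$ be this $\bA$.

Since $\delta_{\bA} \not\models \False$ and $\delta_{\bA} \models \kappa$,
the formula $\tau(\delta_{\bA}) \wedge \kappa$ is classically satisfiable.
After renaming elements, it is true under $\iota$ in a structure on $[n]$.
Thus $\Phi$ is surjective.

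Let $\pi \in \Sym(n)$.
With fresh variables $y_1,\ldots,y_n$, the formula $\delta_{\pi\bA}$ holds
exactly when
\[
\exists \bar y\, \Bigl( \bigwedge_i y_i = x_{\pi(i)} \wedge
\exists \bar x\, \bigl( \bigwedge_i x_i = y_i \wedge \delta_{\bA} \bigr)
\Bigr)
\]
holds.
By (E1) and (E2), $\tau(\delta_{\pi\bA})$ is therefore true in $\pi\bB$
under $\iota$ iff $\tau(\delta_{\bA})$ is true in $\pi\bB$ under
$\pi \circ \iota$.
The latter is the case iff $\tau(\delta_{\bA})$ is true in $\bB$ under
$\iota$.
Thus $\Phi$ is equivariant.
\qed
\end{proof}

If the free variables of $A$ are among $x_1,\ldots,x_n$, then
$\delta_{\bA} \models A$ or $\delta_{\bA}, A \models \False$, according as
$A$ does or does not hold in $\bA$ under $\iota$.
For such $A$, the cover just constructed consequently satisfies
\begin{equation}
\label{eq-cover}
A \text{ holds in } \Phi(\bB) \text{ under } \iota
\quad\text{iff}\quad
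\tau(A) \text{ is true in } \bB \text{ under } \iota .
\end{equation}

\subsection{Decoders}

A \emph{decoder} $D$ consists of formulas over $\Sigma'$, with no free
variables other than those shown: a formula $\varphi_f(\bar x,y)$ for each
function symbol $f \in \Sigma$, a formula $\varphi_{P,v}(\bar x)$ for each
predicate symbol $P \in \Sigma$ and truth value $v$, and a formula
$\varphi_=(x)$.
In every structure $\bB$ of $\FOCL(\Sigma')$, they must define a structure
$D(\bB)$ of $\LPQ(\Sigma)$ on the same domain.
Here $\varphi_f$ defines the graph of $f$, $\varphi_{P,v}$ defines the set
of tuples at which $P$ has the value $v$, and $\varphi_=$ defines the set
of all $u$ for which $u = u$ has the value $\vb$.
The decoder is \emph{onto} if every structure of $\LPQ(\Sigma)$ is of the
form $D(\bB)$.

\begin{proposition}
\label{prop-decoder}
A decoder that is onto yields an embedding, which is efficient if $\Sigma$
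is finite.
If $\Sigma$ and $\Sigma'$ have the same function symbols, the decoder
leaves their interpretation unchanged, and its other formulas are
quantifier-free, then it yields a quantifier-free embedding.
\end{proposition}
\begin{proof}
Terms are unnested in the usual way.
Let $[x \to y]$ be $x = y$, and let $[f(\bar t) \to y]$ be
$\exists \bar y\,(\bigwedge_i [t_i \to y_i] \wedge \varphi_f(\bar y,y))$.
For a formula $\varphi(\bar x)$, let $\varphi\langle \bar t\,\rangle$ be
$\exists \bar y\,(\bigwedge_i [t_i \to y_i] \wedge \varphi(\bar y))$.
In both cases $\bar y$ is fresh.
Put
\begin{align*}
\tau(P(\bar t)) &=
 (\varphi_{P,\vt} \vee \varphi_{P,\vb})\langle \bar t\,\rangle, &
\tau(t_1 = t_2) &= (x_1 = x_2)\langle t_1,t_2\rangle, \\
\tau(\neg P(\bar t)) &=
 (\varphi_{P,\vf} \vee \varphi_{P,\vb})\langle \bar t\,\rangle, &
\tau(\neg\, t_1 = t_2) &=
 (x_1 \ne x_2 \vee \varphi_=(x_1))\langle t_1,t_2\rangle .
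\end{align*}
As in~\cite{Mid20}, let $\tau$ fix $\False$ and $\neg\False$, commute with
the binary connectives and the quantifiers, and treat the remaining negated
formulas by first rewriting them according to (H2).
By induction, using (H1) and (H2), $\tau(A)$ is true in $\bB$ under
$\alpha$ iff $A$ holds in $D(\bB)$ under $\alpha$.
Since $D$ is defined everywhere and onto, (E1) follows, and (E2) is clear.
If $\Sigma$ is finite, then each symbol of $A$ contributes boundedly many
symbols to $\tau(A)$, and $\tau$ is efficient.
Under the assumptions of the second claim, take $\varphi(\bar t)$ for
$\varphi\langle \bar t\,\rangle$.
\qed
\end{proof}

The following condition will be needed several times:
\begin{description}
\item[(C)]
if $\Sigma$ contains a constant, then so does $\Sigma'$.
\end{description}
Under (C) there is a \emph{trivial decoder}.
It gives all predicates and all equations $u = u$ the value $\vt$,
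interprets function symbols of positive arity by the first projection, and
interprets all constants by one fixed constant of $\Sigma'$.

\section{Codings on Large Domains}
\label{sect-coding}

This section shows how a small surplus at one arity can store data of lower
arity.
First, the notion of encoding is introduced and two simple codings are
given.
Next, a block coding is constructed that stores functions in a single spare
colour.

A \emph{colouring} is a map $U^k \to [a]$, regarded as a family of $a$
relations on $U$.
A \emph{format} is a finite list of slots, each for a function $U^k \to U$
or a colouring $U^k \to [a]$, with $k \ge 0$ and $a \ge 1$ prescribed.
A format $T'$ \emph{encodes} a format $T$ if there are a number $n_0$ and
first-order formulas without parameters with the following property.
For every finite or infinite set $U$ with at least $n_0$ elements, and all
data of format $T$ on $U$, there are data of format $T'$ on $U$ in which
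the formulas define the given data.
Nothing is required of the formulas on other data of format $T'$.
In the three lemmas below, $n_0$ and the formulas can be computed from the
formats, as the proofs show.

\subsection{Two simple codings}

\begin{lemma}
\label{lem-unary}
If $a' > a$, then a colouring $U \to [a']$ encodes a colouring
$h : U \to [a]$ together with a value $\ell \in [L]$.
\end{lemma}
\begin{proof}
Number the pairs in $[a] \times [L]$ from $1$ to $aL$.
If $|U| \ge a^2L$, then some colour $\gamma$ occurs at least $aL$ times.
Let $j$ be the number of $(\gamma,\ell)$, and give $j$ elements of colour
$\gamma$ the new colour $a+1$.
First-order formulas can determine $j \le aL$, and $j$ determines both
$\ell$ and the overwritten colour.
\qed
\end{proof}

For $r,a,L \ge 1$ and $m \ge 0$, let $T(r,a,L,m)$ be the format consisting
of
\[
h : U^r \to [a], \qquad \ell : U^{r-1} \to [L], \qquad
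e_1,\ldots,e_m : U^{r-1} \to U .
\]

\begin{lemma}
\label{lem-function}
For $r \ge 1$, a single function $g : U^r \to U$ encodes $T(r,a,L,m)$.
\end{lemma}
\begin{proof}
It is enough to treat $r = 1$.
For larger $r$, apply that case for each $\bar u \in U^{r-1}$ to
$h(\bar u,\cdot)$, $\ell(\bar u)$, $e_1(\bar u),\ldots,e_m(\bar u)$, and
let $g(\bar u,\cdot)$ be the result.

Let $r = 1$, and let $d_1,\ldots,d_k$ be the distinct elements among
$e_1,\ldots,e_m$.
Given a colour $\gamma \in [a]$, the \emph{record} of the data consists of
$\gamma$, $\ell$, $k$, the colours $h(d_1),\ldots,h(d_k)$, and the map that
sends $i \in [m]$ to the $j$ with $e_i = d_j$.
Number the possible records from $1$ to $R$, where $R$ depends only on $a$,
$L$, and $m$.

If $|U| \ge m + a(a+m+R+2)$, then we can choose a colour $\gamma$ that
occurs at least $a+m+R+2$ times outside $\{d_1,\ldots,d_k\}$.
Let $\rho$ be the number of the resulting record and let $w = a+m+1+\rho$.
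Choose distinct elements $c_0,\ldots,c_w$ such that $c_i = d_i$ for
$1 \le i \le k$ and all other $c_i$ have colour $\gamma$.
Put $g(c_0) = c_0$, $g(c_i) = c_{i-1}$ for $i \ge 1$, and
$g(u) = c_{h(u)}$ for all remaining $u$.

Call the least $j$ with $g^{j+1}(u) = g^j(u)$ the height of $u$.
The element $c_i$ has height $i$, and the remaining elements have height at
most $a+1 < w$.
So $w$ is the greatest height and $c_w$ is the only element of that height.
Since $w \le a+m+1+R$, first-order formulas can determine $w$, hence the
record, and can define each $c_i = g^{w-i}(c_w)$.
This gives $\ell$, the elements $e_i$, and the colours of the $c_i$.
The colour of every other $u$ is the $i$ with $g(u) = c_i$.
\qed
\end{proof}

\subsection{A block coding}

\begin{lemma}
\label{lem-block}
For $r \ge 2$ and $a' > a$, a single colouring $g : U^r \to [a']$ encodes
$T(r,a,L,m)$.
\end{lemma}
\begin{proof}
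Only the colours in $[a]$ and one further colour $*$ will be used.
Choose $K \ge 3$ such that
\begin{equation}
\label{eq-K}
(1 + 1/a)^{\binom{K-1}{2} K^{r-2}} \;\ge\;
a^{4K} \bigl( L\,(2K+1)^m \bigr)^{(2K)^{r-1}} .
\end{equation}
This is possible because the logarithm of the left-hand side is of order
$K^r$ and, as $r \ge 2$, that of the right-hand side is
$O(K^{r-1}\log K)$.

\emph{Blocks and boxes.}
Let $|U| \ge K$.
Partition $U$ into \emph{blocks} of between $K$ and $2K$ elements, and
number the elements of each block consecutively from $1$.
Write $\mathrm{pos}(u)$ for the number of $u$ in its block.
Call the members of $U^r$ \emph{cells}, and call a product
$B_1 \times \cdots \times B_r$ of blocks a \emph{box}.
The boxes partition $U^r$.
The \emph{shape} of a box consists of the sizes $|B_1|,\ldots,|B_r|$ and
the information whether $B_1 = \cdots = B_r$.
There are finitely many shapes.
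Within a box, cells are identified with their tuples of positions.

A \emph{marker cell} is a cell $(u,v,\ldots,v)$ such that $u$ and $v$ lie
in the same block and either $|\mathrm{pos}(u) - \mathrm{pos}(v)| = 1$ or
$\mathrm{pos}(u) = \mathrm{pos}(v) = 1$.
A \emph{free cell} is a cell $(u_1,\ldots,u_r)$ with
$\mathrm{pos}(u_1) + 1 < \mathrm{pos}(u_2)$.
No cell is of both kinds, and the shape of a box determines which of its
cells are of which kind.
A colouring of a box is \emph{admissible} if it gives marker cells the
colour $*$, free cells colours in $[a] \cup \{*\}$, and all other cells
colours in $[a]$.
A box with $V$ cells has at most $4K$ marker cells and at least
$\binom{K-1}{2}K^{r-2}$ free cells.
So its number of admissible colourings is at least
\[
a^{V-4K}\,(1+1/a)^{\binom{K-1}{2}K^{r-2}} .
\]

\emph{Encoding.}
The \emph{content} of the box $B_1 \times \cdots \times B_r$ consists of:
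\begin{itemize}
\item
the restriction of $h$ to the box;
\item
the restriction of $\ell$ to $B_1 \times \cdots \times B_{r-1}$;
\item
for each $i \in [m]$ and $\bar u \in B_1 \times \cdots \times B_{r-1}$, the
number $\mathrm{pos}(e_i(\bar u))$ if $e_i(\bar u) \in B_r$, and $0$
otherwise.
\end{itemize}
For a shape with $V$ cells, there are at most
$a^V (L(2K+1)^m)^{(2K)^{r-1}}$ possible contents.
By~\eqref{eq-K}, we can fix for each shape, independently of $U$ and the
data, an injection from the possible contents to the admissible colourings.
Let $g$ colour each box by the image of its content.

\emph{Decoding.}
Write $u \sim v$ if $g(u,v,\ldots,v) = g(v,u,\ldots,u) = *$.
We claim that $u \sim v$ iff $(u,v,\ldots,v)$ is a marker cell.
Being a marker cell is symmetric in $u$ and $v$, which gives the if part.
If $u \sim v$ and the two cells are not marker cells, then both are free.
This means that $\mathrm{pos}(u) + 1 < \mathrm{pos}(v)$ and
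$\mathrm{pos}(v) + 1 < \mathrm{pos}(u)$, which is impossible.

So the connected components of $\sim$ are the blocks, and each is a path of
at most $2K$ elements with a loop at its first element.
Hence lying in the same block and having a given position are first-order
definable from $g$.
A box has at most $(2K)^r$ cells.
Therefore, for each shape and each admissible colouring, a first-order
formula expresses that the box of a given cell has that shape and that
colouring.
A finite case distinction then yields the content of this box.
Now $h(\bar u,v)$ and whether $e_i(\bar u) = v$ are read from the content
of the box of $(\bar u,v)$, and $\ell(\bar u)$ is read from the content of
the box of $(\bar u,u_1)$.
\qed
\end{proof}

\section{Embedding of $\LPQ(\Sigma)$ into $\FOCL(\Sigma')$}
\label{sect-embedding}

In this section, the converse of Proposition~\ref{prop-cover} is proved for
all pairs of finite signatures except those of one special kind.
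A pair $(\Sigma,\Sigma')$ is \emph{exceptional} if all three of the
following conditions are met:
\begin{itemize}
\item
all predicate symbols of $\Sigma$ and $\Sigma'$ have arity at most $1$;
\item
for each $k \ge 1$, they have equally many function symbols of arity $k$;
\item
they have different numbers of constants.
\end{itemize}
In particular, signatures with the same function symbols never form an
exceptional pair.

\begin{theorem}
\label{thm-main}
For every non-exceptional pair $(\Sigma,\Sigma')$ of finite signatures, the
following are equivalent:
\begin{enumerate}
\item[(a)]
there is an embedding of $\LPQ(\Sigma)$ into $\FOCL(\Sigma')$;
\item[(b)]
there is an $n$-cover for every $n \ge 1$;
\item[(c)]
there is an efficient embedding of $\LPQ(\Sigma)$ into $\FOCL(\Sigma')$.
\end{enumerate}
Moreover, it is decidable whether a given non-exceptional pair satisfies
these conditions.
\end{theorem}
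\begin{proof}
Clearly (c) implies (a), and (a) implies (b) by
Proposition~\ref{prop-cover}.
Assume (b).

\emph{Step 1: two consequences of (b).}
Let $m_k$ and $m'_k$ be the numbers of $k$-ary function symbols of $\Sigma$
and $\Sigma'$, and let $s_k$ and $s'_k$ be the numbers of $k$-ary predicate
symbols.
Put $a_1 = 2 \cdot 3^{s_1}$, $a_k = 3^{s_k}$ for $k \ne 1$, and
$a'_k = 2^{s'_k}$.
A structure of $\LPQ(\Sigma)$ amounts to $m_k$ functions and one colouring
$U^k \to [a_k]$ for each $k$; the factor $2$ in $a_1$ records the value of
$u = u$.
Call this format $T$.
In the same way, structures of $\FOCL(\Sigma')$ amount to data of a format
$T'$ given by the numbers $m'_k$ and $a'_k$, each colour being a Boolean
combination of atomic formulas.
We have
\[
\log \frac{M_{\Sigma'}(n)}{N_\Sigma(n)} =
\sum_k n^k \Bigl( (m'_k - m_k)\log n + \log\frac{a'_k}{a_k} \Bigr) .
\]
By (b), this is never negative.
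For large $n$, its sign is that of the last non-vanishing summand.
Hence:
\begin{description}
\item[(G)]
either $T = T'$ or, for the largest $r$ with $(m_r,a_r) \ne (m'_r,a'_r)$,
we have $m_r < m'_r$, or $m_r = m'_r$ and $a_r < a'_r$.
\end{description}
Condition (C) holds too.
Indeed, if $\Sigma'$ has no constant, then the structure on $[2]$ with
empty relations and with projections as functions is fixed by $\Sym(2)$.
So is its image under a $2$-cover, and therefore $\Sigma$ has no constant.

\emph{Step 2: (G) implies that $T'$ encodes $T$.}
This is trivial if $T = T'$.
Otherwise, let $r$ be as in (G).
Copy all data of arity greater than $r$ and the $m_r$ functions of arity
$r$.
What remains is the colouring of arity $r$ and the data of lower arity.
If $r \ge 1$, then these can be regarded as data of a format
$T(r,a_r,L,m)$: raise all lower arities to $r-1$ by dummy arguments and
combine the resulting colourings into one.
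The original data are recovered by quantifying the dummy arguments away.

If $r \ge 1$ and $m_r < m'_r$, apply Lemma~\ref{lem-function} to a spare
function of arity $r$.
If $r \ge 2$ and $m_r = m'_r$, apply Lemma~\ref{lem-block}.

In the remaining cases, $m_k = m'_k$ for all $k \ge 1$ and $a_k = a'_k$ for
all $k \ge 2$.
Since $3^{s} = 2^{s'}$ only if $s = s' = 0$, there are no predicate symbols
of arity greater than $1$.
As the pair is not exceptional, $m_0 = m'_0$, so the constants can be
copied as well, and $a_r < a'_r$.
If $r = 1$, apply Lemma~\ref{lem-unary} with $L = a_0$.
If $r = 0$, copy the colouring of arity $0$.
In all cases, unused slots of $T'$ are filled arbitrarily.

\emph{Step 3: the decoder.}
Let $n_0$ be the threshold from Step~2.
For each $n < n_0$, take an $n$-cover $\Phi$.
For a structure $\bB$ of $\FOCL(\Sigma')$ on $[n]$, let
$\delta_{\bB}(x_1,\ldots,x_n)$ be a classical formula saying that
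$i \mapsto x_i$ is an isomorphism from $\bB$ onto the whole structure.
For each relation $R$ that a decoder has to define, consider the formula
\[
\bigvee_{\bB} \exists \bar x\, \Bigl( \delta_{\bB}(\bar x) \wedge
\bigvee_{(i_1,\ldots,i_k) \in R^{\Phi(\bB)}}\;
\bigwedge_{j=1}^{k} y_j = x_{i_j} \Bigr) .
\]
In a structure $\bC$ on $[n]$, it defines the union of the relations
$R^{\pi\Phi(\bB)}$ over all $\bB$ and $\pi$ with $\pi\bB = \bC$.
By equivariance, each of these equals $R^{\Phi(\bC)}$.

Now define $D$ by cases.
On a structure with $n < n_0$ elements, use the formulas just given.
On a structure with at least $n_0$ elements, use the formulas from Step~2
if they define data of format $T$ there, and use the trivial decoder, which
exists by (C), if they do not.
Each case is described by a first-order sentence, so $D$ is a decoder.
It is onto because the covers are surjective and $T'$ encodes $T$.
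Proposition~\ref{prop-decoder} gives (c).

\emph{Decidability.}
Steps~2 and~3 use only (G), (C), and covers for $n < n_0$.
So it suffices to check (G) and (C), to compute $n_0$, and to search the
finitely many candidates for an $n$-cover for each $n < n_0$.
\qed
\end{proof}

Condition (b) does not mention infinite domains, and it does not require
the covers for different $n$ to be related in any way.

\section{Numerical Criteria}
\label{sect-numerical}

In this section, the existence of covers is reduced to counting.
First, the effect of symmetries is estimated.
Next, the counting criteria and their corollaries are proved.
Finally, quantifier-free embeddings are treated.

\subsection{Counting symmetries}

For a finite non-empty $\Sym(n)$-set $Z$, let $Z^\pi$ be the set of points
fixed by $\pi$, and let
$\varepsilon(Z) = \sum_{\pi \ne \mathrm{id}} |Z^\pi|/|Z|$.

\begin{lemma}
\label{lem-orbits}
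Let $X$ and $Y$ be finite non-empty $\Sym(n)$-sets such that there is an
equivariant map $X \to Y$ and
$|X|(1 - \varepsilon(X)) \ge |Y|(1 + \varepsilon(Y))$.
Then there is an equivariant surjection $X \to Y$.
\end{lemma}
\begin{proof}
At least $|X|(1-\varepsilon(X))$ points of $X$ have a trivial stabilizer,
so $X$ has at least $|X|(1-\varepsilon(X))/n!$ free orbits.
By the orbit-counting lemma, $Y$ has exactly $|Y|(1+\varepsilon(Y))/n!$
orbits.
A free orbit can be mapped equivariantly onto any orbit.
Use a different free orbit of $X$ for each orbit of $Y$, and use the given
map on the rest of $X$.
\qed
\end{proof}

\begin{lemma}
\label{lem-sym}
Let $n \ge 2$, and let $Z$ be the $\Sym(n)$-set of all tuples of colourings
$[n]^k \to [c_k]$ for $k = 1,\ldots,r$, where $c_k \ge 2$ for some
$k \ge 2$.
Put $z = \prod_k c_k^{\,n^{k-1}}$, so that $|Z| = z^n$ and $z \ge 2^n$.
Then $\varepsilon(Z) \le 7n/(8z)$ and $\varepsilon(Z) \le 1/3$.
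\end{lemma}
\begin{proof}
Let $\pi$ move exactly $j$ points, where $2 \le j \le n$.
It moves $n^k - (n-j)^k$ tuples in $[n]^k$, so it has at most
$n^k - \frac12(n^k - (n-j)^k)$ cycles on $[n]^k$.
Now
\[
n^k - (n-j)^k = j \sum_{i=0}^{k-1} n^{k-1-i}(n-j)^i ,
\]
which equals $jn^{k-1}$ if $k = 1$ and is at least $jn^{k-1} + j(n-j)$ if
$k \ge 2$.
A colouring is fixed by $\pi$ iff it is constant on the cycles.
With $w = 2^{-(n-2)/2}$, it follows that
\[
\frac{|Z^\pi|}{|Z|} \le z^{-j/2}\, 2^{-j(n-j)/2}
\le z^{-1}\, 2^{-(n(j-2) + j(n-j))/2} \le z^{-1} w^j .
\]
The second inequality uses $z \ge 2^n$.
The third uses $n(j-2) + j(n-j) - j(n-2) = (j-2)(n-j) \ge 0$.
Hence $z\,\varepsilon(Z) \le E_n$, where
\[
E_n = \sum_{j=2}^{n} \binom{n}{j} \Delta_j\, w^j
\]
and $\Delta_j$ is the number of derangements of $j$ points.

From $\Delta_2,\ldots,\Delta_5 = 1,2,9,44$ we get $E_2 = 1$, $E_3 < 2.21$,
$E_4 < 3.07$, and $E_5 < 3.09$.
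For $n \ge 6$, we have $(n-2)w \le 1$, so the numbers
$n(n-1)\cdots(n-j+1)\,w^j$ do not increase with $j \ge 2$.
Together with $\Delta_j \le j!/2$, this gives
$E_n \le n(n-1)^2/2^{n-1} \le 25n/32$.
Thus $E_n \le 7n/8$ for all $n \ge 2$, which is the first claim.
Finally, $\varepsilon(Z) \le E_2/4 = 1/4$ if $n = 2$, and
$\varepsilon(Z) \le 7n/2^{n+3} \le 21/64 < 1/3$ if $n \ge 3$.
\qed
\end{proof}

\subsection{The counting criteria}

\begin{theorem}
\label{thm-count}
Let $\Sigma$ and $\Sigma'$ be finite signatures with the same function
symbols and without proposition symbols.
Then $\LPQ(\Sigma)$ embeds into $\FOCL(\Sigma')$ iff
\begin{equation}
\label{eq-count}
n + p_\Sigma(n)\log_2 3 \;\le\; p_{\Sigma'}(n)
\qquad \text{for all } n \ge 1 .
\end{equation}
In that case there is an efficient embedding.
\end{theorem}
\begin{proof}
Condition~\eqref{eq-count} says that $N_\Sigma(n) \le M_{\Sigma'}(n)$ for
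all $n$, so it is necessary by Proposition~\ref{prop-cover}.

Assume~\eqref{eq-count} and fix $n$.
By Theorem~\ref{thm-main}, it suffices to find an $n$-cover.
Let $X$ be the set of classical interpretations on $[n]$ of the predicate
symbols of $\Sigma'$.
Let $Y$ be the set of three-valued interpretations on $[n]$ of equality and
the predicate symbols of $\Sigma$.
An equivariant surjection $X \to Y$, combined with the identity on the
interpretations of the function symbols, is an $n$-cover.
For $n = 1$ any surjection will do, so let $n \ge 2$.

Suppose first that all predicate symbols of $\Sigma$ are unary.
Let $s$ and $s'$ be the numbers of predicate symbols of $\Sigma$ and
$\Sigma'$.
The instance $n = 1$ of~\eqref{eq-count} gives a surjection
$\{\vt,\vf\}^{s'} \to \{\vt,\vb\} \times \{\vt,\vf,\vb\}^s$.
Applying it, for each element $u$, to the values $P(u,\ldots,u)$ of the
predicate symbols $P \in \Sigma'$ gives an equivariant surjection
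$X \to Y$.

Suppose next that $\Sigma$ has a predicate symbol of arity at least $2$.
Then so has $\Sigma'$, by~\eqref{eq-count} for large arguments.
Lemma~\ref{lem-sym} applies to $X$ and $Y$, with $z$ equal to the integers
\[
\xi = 2^{p_{\Sigma'}(n)/n} \quad\text{and}\quad
\eta = 2 \cdot 3^{p_\Sigma(n)/n},
\]
respectively.
By~\eqref{eq-count}, $\xi \ge \eta$.
Both numbers are even, and only $\eta$ is divisible by $3$.
Therefore $\xi - 1 \ge \eta + 1$.
Using also $\xi \ge 2^n \ge 4(n-1)$, we obtain
\begin{align*}
|X|(1 - \varepsilon(X))
&\ge \xi^n - \tfrac78 n\xi^{n-1}
 \ge \xi^n - n\xi^{n-1} + \tbinom{n}{2}\xi^{n-2}
 \ge (\xi-1)^n \\
&\ge (\eta+1)^n
 \ge \eta^n + n\eta^{n-1}
 \ge |Y|(1 + \varepsilon(Y)) .
\end{align*}
The set $Y$ has a point that is fixed by $\Sym(n)$, so there is a constant
equivariant map $X \to Y$.
Lemma~\ref{lem-orbits} completes the proof.
\qed
\end{proof}

If proposition symbols and different function symbols are admitted, then
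counting is no longer an exact criterion.
Under mild assumptions, it errs by at most one proposition symbol.

\begin{theorem}
\label{thm-bit}
Let $\Sigma$ and $\Sigma'$ be finite signatures that satisfy (C) and that
each contain a predicate symbol of arity at least $2$.
If $N_\Sigma(n) \le M_{\Sigma'}(n)$ for all $n \ge 1$, then $\LPQ(\Sigma)$
embeds efficiently into $\FOCL(\Sigma' \cup \{p\})$, where $p$ is a new
proposition symbol.
The symbol $p$ cannot in general be omitted.
\end{theorem}
\begin{proof}
Let $X$ and $Y$ be the sets of structures on $[n]$ of
$\FOCL(\Sigma' \cup \{p\})$ and of $\LPQ(\Sigma)$.
Then $|X| \ge 2|Y|$.
For $n \ge 2$, each of them is a product $Z \times W$ of $\Sym(n)$-sets
with $Z$ as in Lemma~\ref{lem-sym}.
Since $\varepsilon(Z \times W) \le \varepsilon(Z)$, both $\varepsilon(X)$
and $\varepsilon(Y)$ are at most $1/3$.
For $n = 1$, both are $0$.
Hence
$|X|(1-\varepsilon(X)) \ge \frac43|Y| \ge |Y|(1+\varepsilon(Y))$.
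The trivial decoder gives an equivariant map $X \to Y$.
So Lemma~\ref{lem-orbits} and Theorem~\ref{thm-main} give the embedding.

For the last claim, let $\Sigma$ consist of $35$ proposition symbols, one
unary predicate symbol, and one binary predicate symbol.
Let $\Sigma'$ consist of $57$ proposition symbols, one unary predicate
symbol, and two binary predicate symbols.
Then
\[
\theta(n) := \frac{M_{\Sigma'}(n)}{N_\Sigma(n)} =
\frac{2^{57+2n^2}}{3^{35+n+n^2}}
\quad\text{and}\quad
\frac{\theta(n+1)}{\theta(n)} = \frac{(4/3)^{2n+1}}{3} .
\]
So $\theta$ is least at $n = 2$, where $\theta(2) = 2^{65}/3^{41}$ lies
between $1.011$ and $1.012$.
Thus the counting condition holds.
On $[2]$, the transposition fixes a fraction $1/54$ of the structures of
$\LPQ(\Sigma)$ and a fraction $1/32$ of those of $\FOCL(\Sigma')$.
An equivariant map sends fixed points to fixed points.
So a $2$-cover would require $\frac{31}{32}\theta(2) \ge \frac{53}{54}$,
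i.e.\ $\theta(2) \ge 1696/1674 > 1.013$.
By Proposition~\ref{prop-cover}, there is no embedding into
$\FOCL(\Sigma')$.
\qed
\end{proof}

This example also shows that Theorem~\ref{thm-count} does not extend to
signatures with proposition symbols.

\begin{corollary}
\label{cor-top}
Let $\Sigma$ be a finite signature with $s \ge 1$ predicate symbols of
arity $r \ge 2$, all other symbols having arity less than $r$.
Then $\LPQ(\Sigma)$ embeds efficiently into classical logic over a
signature that consists of $\lceil s\lambda\rceil$ predicate symbols of
arity $r$, finitely many proposition symbols, and one constant if $\Sigma$
has a constant.
Fewer predicate symbols of arity $r$ do not suffice, whatever finite set of
symbols of lower arity is added to them.
\end{corollary}
\begin{proof}
If $\Sigma'$ is finite, has $s'$ predicate symbols of arity $r$, and
otherwise has only symbols of lower arity, then
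\[
\log_2 \bigl(M_{\Sigma'}(n)/N_\Sigma(n)\bigr) =
(s' - s\lambda)\,n^r + O(n^{r-1}\log n) .
\]
For $s' < \lceil s\lambda\rceil$, this is eventually negative, and
Proposition~\ref{prop-cover} excludes an embedding.
For $s' = \lceil s\lambda\rceil$, it tends to infinity because $\lambda$ is
irrational.
Finitely many proposition symbols then make it non-negative for all $n$,
and Theorem~\ref{thm-bit} applies.
\qed
\end{proof}

If only the number of predicate symbols matters, and not their arities,
then the optimum is reached without the codings of
Section~\ref{sect-coding}.

\begin{corollary}
\label{cor-number}
Let $\Sigma$ be a finite signature with $s$ predicate symbols.
The least number of predicate symbols in a finite signature $\Sigma'$ such
that $\LPQ(\Sigma)$ embeds into $\FOCL(\Sigma')$ is
$1 + \lceil s\lambda\rceil$.
In particular, $\LPQ(\Sigma)$ does not embed into $\FOCL(\Sigma)$.
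\end{corollary}
\begin{proof}
The lower bound is the case $n = 1$ of Proposition~\ref{prop-cover}.
For the upper bound, keep the function symbols and use one unary predicate
symbol for the value of $u = u$.
After adding dummy arguments, the $s$ predicates form one colouring with
$3^s$ colours.
Write it in binary by means of $\lceil s\lambda\rceil$ classical
predicates.
Reading it back, with the trivial decoder on structures that do not arise
in this way, gives a decoder that is onto.
Apply Proposition~\ref{prop-decoder}.
\qed
\end{proof}

\subsection{Quantifier-free embeddings}

A \emph{$k$-pattern} of $\Sigma$ is a predicate symbol of $\Sigma$ together
with a partition of its argument positions into $k$ non-empty classes.
The $0$-patterns are the proposition symbols.
Let $\sigma_k(\Sigma) \le \infty$ be the number of $k$-patterns.
Put $\chi_1 = 1$ and $\chi_k = 0$ for $k \ne 1$.

\begin{theorem}
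\label{thm-qf}
Let $\Sigma$ and $\Sigma'$ be possibly infinite signatures with the same
function symbols.
If
\begin{equation}
\label{eq-qf}
\chi_k + \sigma_k(\Sigma)\log_2 3 \;\le\; \sigma_k(\Sigma')
\qquad \text{for all } k \ge 0,
\end{equation}
then there is a quantifier-free embedding of $\LPQ(\Sigma)$ into
$\FOCL(\Sigma')$.
If $\Sigma$ and $\Sigma'$ are finite and have no function symbols, then the
converse holds as well.
\end{theorem}
\begin{proof}
A tuple with exactly $k$ distinct entries is determined by the induced
partition of its positions and by the list of its distinct entries in order
of first occurrence.
So interpreting the predicate symbols amounts to choosing a truth value for
each $k$, each $k$-pattern, and each repetition-free $k$-tuple.

Assume~\eqref{eq-qf}.
If $\sigma_k(\Sigma')$ is finite, fix a surjection from
$\{\vt,\vf\}^{\sigma_k(\Sigma')}$ onto
$\{\vt,\vb\}^{\chi_k} \times \{\vt,\vf,\vb\}^{\sigma_k(\Sigma)}$ and apply
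it at each repetition-free $k$-tuple.
If $\sigma_k(\Sigma')$ is infinite, reserve two $k$-patterns of $\Sigma'$
for each $k$-pattern of $\Sigma$, and one for equality if $k = 1$, and use
a surjection $\{\vt,\vf\}^2 \to \{\vt,\vf,\vb\}$ for each pair.
Each value is then obtained by a case distinction on the equalities between
the arguments, followed by a Boolean combination of atomic formulas in
these arguments.
This is a decoder that is onto, and the second part of
Proposition~\ref{prop-decoder} applies.

For the converse, fix $k$, and let $\Phi$ be the $n$-cover obtained from a
quantifier-free embedding.
Apply~\eqref{eq-cover} to atomic formulas and their negations.
It shows that the values of $\Phi(\bB)$ at tuples with at most $k$ distinct
entries depend only on the values of $\bB$ at such tuples.
Since $\Phi$ is surjective, counting these values gives
\[
\sum_{j=0}^{k} n(n-1)\cdots(n-j+1)\,
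\bigl( \sigma_j(\Sigma') - \chi_j - \lambda\sigma_j(\Sigma) \bigr) \ge 0 .
\]
Dividing by $n^k$ and letting $n$ tend to infinity gives~\eqref{eq-qf}.
\qed
\end{proof}

The signature used in~\cite{Mid20} satisfies~\eqref{eq-qf} with $2$ in
place of $\log_2 3$.

As an example, let $\Sigma$ consist of five ternary predicate symbols and
one binary predicate symbol.
The embedding of~\cite{Mid20} uses ten ternary and three binary predicate
symbols.
Let $\Sigma'$ consist of eight ternary and $j$ unary predicate symbols.
By Theorem~\ref{thm-count}, an embedding into $\FOCL(\Sigma')$ exists iff
$(8-5\lambda)n^2 - \lambda n + j - 1 \ge 0$ for all $n \ge 1$.
This is the case iff $j \ge 10$: the discriminant is negative for $j = 10$,
and for $j = 9$ the inequality fails at $n = 9$.
By Theorem~\ref{thm-qf}, there is no quantifier-free embedding for any $j$,
because $\sigma_2(\Sigma) = 16$, $\sigma_2(\Sigma') = 24$, and
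$16\lambda > 24$.
So new quantifiers cannot be avoided in Theorem~\ref{thm-count}.

\section{Concluding Remarks}
\label{sect-concl}

It has been determined, for all non-exceptional pairs of finite signatures,
when \LPQ\ over the first embeds into classical logic over the second.
For signatures with the same function symbols and without proposition
symbols, the answer is a single polynomial inequality.

The treatment of compound negations in Proposition~\ref{prop-decoder} is
that of~\cite{BCK99,Mid20}, and the unnesting of terms is
standard~\cite{Hod93}.
Writing truth values in binary is folklore.
Decoders are a three-valued counterpart of direct translations in the sense
of~\cite{FV25}.
In~\cite{AMNS23}, definitional equivalence of classical theories is
characterized by maps between model classes that preserve isomorphisms and
ultraproducts.
Theorem~\ref{thm-main} concerns pure logic only, but it needs no condition
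linking different domains.

The form of Theorem~\ref{thm-main} and the use of markers in
Lemma~\ref{lem-block} were suggested by symbolic dynamics.
In the theorems of Krieger~\cite{Kri82} and Boyle~\cite{Boy83}, a strict
entropy inequality leaves periodic points as the only obstruction to a
coding.
Finite domains play the part of periodic points here.
Changing the base of stored data blockwise while keeping decoding local is
also a theme in data structures~\cite{DPT10}.
Estimates like that of Lemma~\ref{lem-sym} are familiar, in asymptotic
form, from the enumeration of finite structures~\cite{Fag77}.
Theorem~\ref{thm-count} needs one that is valid for every $n \ge 2$.

The lower bounds depend on (E2), which makes a translation keep the domain.
If the domain may be changed, then the picture is quite different.
For instance, the classical theories of one binary relation and of one
ternary relation are interpretively isomorphic~\cite{Mye97}.

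Two further limits should be noted.
The embeddings of Theorems~\ref{thm-main}--\ref{thm-bit} may introduce
quantifiers, and it is not claimed that they preserve the decidable
fragments discussed in~\cite{Mid20}.
Moreover, it is left open whether Theorem~\ref{thm-main} holds for
exceptional pairs, and for infinite signatures only the sufficient
condition of Theorem~\ref{thm-qf} has been given.

\end{document}
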